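\documentclass[11pt,onecolumn]{article}
\usepackage{algorithm, algorithmic, setspace}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\newcommand{\fun}{\mathcal{F}}
\newcommand{\las}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\argmin}[1]{\underset{#1}{\mathrm{argmin\,}}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A midpoint analysis for Lasso $\ell_1$ reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative $\ell_1$ reweighting estimates a sparse signal through a sequence of weighted Lasso problems. A theorem of Fosson states that, if these problems have unique solutions, then the steps of the algorithm tend to zero and its accumulation points are partial optima of an associated functional. The original proof rests on the convergence theory of biconvex minimization. In this letter, we derive the theorem from one elementary inequality, obtained by comparing each new iterate with the midpoint of the step that produced it. No convergence theorem is invoked, and uniqueness turns out to matter only when a weight can vanish. The same inequality gives the numerical convergence of reweighted Basis Pursuit.
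\end{abstract}

\section{Introduction}
Iterative $\ell_1$ reweighting (IRL1) is a standard tool for sparse recovery, see, \emph{e.g.}, \cite{can08,zou08,zha12,che14}. Implementations commonly stop when two consecutive iterates are close, so one needs to know that their distance tends to zero. This property is called \emph{numerical convergence}. Fosson \cite{fos18} established it for the Lasso form of IRL1 with a general strictly concave penalty. Our purpose is to give a direct and simpler proof of that theorem.

We first recall the $\ell_1$ problems of compressed sensing (Section \ref{sub:CS}) and their reweighting (Section \ref{sub:RE}). We then discuss the known convergence arguments (Section \ref{sub:REV}) and explain what is different in ours (Section \ref{sub:CO}).

\subsection{Sparse recovery and $\ell_1$ minimization}\label{sub:CS}
In compressed sensing, a sparse $x\in\R^n$ has to be estimated from $y\approx Ax$, where $A\in\R^{m,n}$ and typically $m<n$. Basis Pursuit (BP) minimizes $\|x\|_1$ on $\{x: Ax=y\}$, while Lasso \cite{tib96} minimizes $\frac12\|y-Ax\|_2^2+\lambda\|x\|_1$ for some $\lambda>0$. When $m<n$, neither problem is strictly convex, and there may be several solutions \cite{tib13}.

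\subsection{Concave penalties and reweighting}\label{sub:RE}
To reduce the bias on large coefficients, one replaces $|x_i|$ with $g(|x_i|)$, where $g$ is concave and increasing. IRL1 replaces $g$, in turn, with its tangent at the current estimate, which gives an $\ell_1$ problem with weights $g'(|x_i|)$. The best-known instance, due to Cand\`es, Wakin, and Boyd \cite{can08}, is BP with $g(s)=\log(s+\epsilon)$. In statistics, the method is known as local linear approximation \cite{zou08}.

\subsection{Earlier approaches to the convergence problem}\label{sub:REV}
IRL1 is a majorization-minimization (MM) method, so it never increases the penalized cost \cite{can08,zou08}. The difficulty is to deduce that the step is small when the decrease is small.

In \cite{fos18}, the algorithm is identified with the alternated convex search (ACS) of a biconvex functional, and \cite[Theorem 4.9]{gor07} is applied. One can avoid the biconvex functional by applying Meyer's theorem on monotone algorithms \cite{mey76} to the MM map; see \cite[Theorem 2.1]{sch10} for a result of this kind. In both cases, one shows that the algorithmic map is closed, so that the limits of two consecutive iterates solve the same limit Lasso problem, and then uses the uniqueness of the solution of that problem. Convergence of the whole sequence is known under further assumptions, \emph{e.g.}, with a proximal term and the Kurdyka-{\L}ojasiewicz property \cite{att10}.

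The closest work to ours is that of Chen and Zhou \cite{che14}, who prove boundedness and stationarity of the accumulation points for $g(s)=(s+\epsilon)^q$. To our recollection, their analysis already bounds the decrease from below by the changes in $Ax$ and in the magnitudes $|x_i|$, and obtains vanishing steps for that penalty through the optimality conditions. For general strictly concave penalties and a constrained model, Sun and Pong \cite[Proposition 3.1]{sun22} prove that the changes in the magnitudes tend to zero. Magnitudes alone, however, do not exclude that a component keeps changing sign.

\subsection{Contribution}\label{sub:CO}
We observe that signs can be controlled by testing the Lasso solution against the \emph{midpoint} of the step. If a component changes sign, it partly cancels at the midpoint. The cancelled amount, multiplied by its weight, then appears in the decrease of the cost. This two-line computation (Theorem \ref{theo:mid}) takes the place of the ACS interpretation and of the theory of closed algorithmic maps, and it needs no subdifferentials. With positive weights, numerical convergence follows because an explicit function of two real variables vanishes only on the diagonal; the limit Lasso problem plays no role in it.

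Section \ref{sec:problem} contains the complete proof of \cite[Theorem 2]{fos18}, zero weights included. Section \ref{sec:variant} is not needed for that proof: it shows that the uniqueness and closedness assumptions can both be dropped when $g$ is defined on the whole half-line, and it covers BP. As in \cite{fos18}, we do not claim that the sequence of the iterates has a limit.

\section{Problem statement and convergence analysis}\label{sec:problem}
Let $\R_+=[0,+\infty)$. As in \cite{fos18}, the penalty $g$ is strictly concave, increasing, and differentiable on an interval $D\subseteq\R_+$ containing $0$, with one-sided derivatives at the endpoints. Its derivative is strictly decreasing and has the intermediate value property. Thus $g'$ is continuous, with a continuous inverse on $H:=g'(D)\subseteq[0,g'(0)]$, and it can vanish only at a right endpoint of $D$. We apply $|\cdot|$, $g'$, and $(g')^{-1}$ to vectors componentwise. The penalized cost and the weighted Lasso cost are
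\[
\Phi(x):=\frac12\|y-Ax\|_2^2+\lambda\sum_{i=1}^n g(|x_i|),\qquad
\las(x,w):=\frac12\|y-Ax\|_2^2+\lambda\sum_{i=1}^n w_i|x_i|.
\]
We study Algorithm \ref{alg}. It is stated in \cite{fos18} with $C=\R^n$. We also allow $C$ to be a box $[-\beta,\beta]^n$, since the examples of that paper use boxes.

\begin{algorithm}
\setstretch{1.3}
\caption{Lasso IRL1 \cite{fos18}}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $x(0)\in C$ and $\lambda>0$
\FOR{$t=0,1,2,\dots$}
\STATE $w(t)=g'(|x(t)|)$
\STATE $x(t+1)\in\argmin{x\in C}\las(x,w(t))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $h$ be a primitive of $-(g')^{-1}$ on $H$. Fosson's functional is
\[
\fun(x,w):=\las(x,w)+\lambda\sum_{i=1}^n h(w_i),\qquad (x,w)\in X\times Y,
\]
where $X\subseteq C$ and $Y\subseteq H^n$ are sets in which $x(t)$ and $w(t)$ evolve. A point $(x^\star,w^\star)\in X\times Y$ is a \emph{partial optimum} if $x^\star$ minimizes $\fun(\cdot,w^\star)$ on $X$ and $w^\star$ minimizes $\fun(x^\star,\cdot)$ on $Y$. We need $\fun$ only to state the conclusion.

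\subsection{Midpoint perspective}\label{sub:mid}
For real $a,b$ with $|a|,|b|\in D$, we define
\begin{align*}
M(a,b)&:=g(|a|)+g'(|a|)\,(|b|-|a|)-g(|b|),\\
S(a,b)&:=|a|+|b|-|a+b|,\\
d(a,b)&:=M(a,b)+g'(|a|)\,S(a,b).
\end{align*}
These functions are continuous and non-negative. By strict concavity, $M$ is zero only if the magnitudes agree, while $S$ is positive if the signs are opposite. Hence
\begin{equation}\label{eq:zero}
d(a,b)=0\quad\Longrightarrow\quad b=a,\ \text{ or else }\ b=-a\ \text{ and }\ g'(|a|)=0.
\end{equation}

\begin{theorem}\label{theo:mid}
Let $u=x(t)$ and $v=x(t+1)$ be consecutive iterates of Algorithm \ref{alg}, where $C$ may be any convex set. Then
\begin{equation}\label{eq:mid}
\Phi(u)-\Phi(v)\ \geq\ \frac14\|A(u-v)\|_2^2+\lambda\sum_{i=1}^n d(u_i,v_i).
\end{equation}
\end{theorem}

It is useful to see first what \eqref{eq:zero} says for the three penalties considered in \cite{fos18}.

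a) For $g(s)=\log(s+\epsilon)$ with $\epsilon>0$, we have $g'>0$, so $d(a,b)=0$ only if $a=b$.

b) The same holds for $g(s)=(s+\epsilon)^q$ with $q\in(0,1)$.

c) For $g(s)=\alpha s-\frac12s^2$ on $D=[0,\alpha]$, the only moves that $d$ does not detect are the jumps between $\alpha$ and $-\alpha$.

\begin{proof}
Let $w=w(t)$. The definition of $M$ gives
\begin{equation}\label{eq:mm}
\Phi(u)-\Phi(v)=\las(u,w)-\las(v,w)+\lambda\sum_{i=1}^n M(u_i,v_i).
\end{equation}
The midpoint $\frac{u+v}{2}$ lies in $C$, so $\las(v,w)\leq\las(\frac{u+v}{2},w)$. By the parallelogram law,
\begin{align*}
\las(u,w)-\las(v,w)&\geq \las(u,w)+\las(v,w)-2\las\left(\tfrac{u+v}{2},w\right)\\
&=\frac14\|A(u-v)\|_2^2+\lambda\sum_{i=1}^n w_i\,S(u_i,v_i).
\end{align*}
Substituting in \eqref{eq:mm}, we obtain \eqref{eq:mid}.
\end{proof}

We now deduce Fosson's theorem. Its assertion that the algorithm achieves a partial optimum refers, through \cite[Theorem 4.9]{gor07}, to the accumulation points, and we state it in that form.

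\begin{theorem}[{\cite[Theorem 2]{fos18}}]\label{theo:main}
Suppose that $X$ and $Y$ are closed and that each Lasso problem solved by Algorithm \ref{alg} has only one solution. Then $(x(t),w(t))$ has accumulation points, all of them are partial optima of $\fun$, and
\[
\lim_{t\to\infty}\left\|(x(t+1),w(t+1))-(x(t),w(t))\right\|_2=0.
\]
\end{theorem}

\begin{proof}
The closed set $Y\subseteq[0,g'(0)]^n$ is compact. Hence so is $K:=\{x:|x|\in(g')^{-1}(Y)\}$, which contains every $x(t)$. In particular, accumulation points exist. By \eqref{eq:mid}, $\Phi(x(t))$ is non-increasing. Since $\Phi\geq\lambda n g(0)$, we have
\[
\delta(t):=\Phi(x(t))-\Phi(x(t+1))\to0.
\]

\emph{Numerical convergence.} Let $(x(t),x(t+1))\to(u,v)\in K\times K$ along a subsequence. By compactness, $x(t+1)-x(t)\to0$ will follow if we show that always $u=v$. From \eqref{eq:mid}, we get $Au=Av$ and $d(u_i,v_i)=0$ for all $i$. If $g'$ has no zero, \eqref{eq:zero} already gives $u=v$.

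Otherwise, let $z=\frac{v-u}{2}$. Then $Az=0$, and $z_i\in\{0,v_i\}$ by \eqref{eq:zero}. For large $t$ in the subsequence,
\[
|x_i(t+1)-z_i|\leq|x_i(t+1)|\quad\text{for all } i,
\]
because for $z_i\neq0$ the two sides tend to $0$ and to $|v_i|>0$, respectively. Thus $x(t+1)-z$ lies in $C$ and solves the same Lasso problem as $x(t+1)$. Uniqueness gives $z=0$.

Therefore $x(t+1)-x(t)\to0$. Since $g'(|\cdot|)$ is uniformly continuous on $K$, also $w(t+1)-w(t)\to0$.

\emph{Partial optimality.} An accumulation point $(x^\star,w^\star)$ lies in $X\times Y$ and satisfies $w^\star=g'(|x^\star|)$. By \eqref{eq:mm} and $M\geq0$, for every $x\in C$,
\[
\las(x(t),w(t))\leq\las(x(t+1),w(t))+\delta(t)\leq\las(x,w(t))+\delta(t).
\]
In the limit, $\las(x^\star,w^\star)\leq\las(x,w^\star)$, so $x^\star$ minimizes $\fun(\cdot,w^\star)$. Finally, the function $\omega\mapsto\omega|x_i^\star|+h(\omega)$ has derivative $|x_i^\star|-(g')^{-1}(\omega)$, which is increasing on $H$ and zero at $w_i^\star$. So $w^\star$ minimizes $\fun(x^\star,\cdot)$.
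\end{proof}

The last part is the usual MM argument, and moving a Lasso solution along $\ker A$ is a familiar device in the study of uniqueness \cite{tib13}. Working with an explicit lower bound on the decrease is in the spirit of the forcing functions discussed in \cite{mey75}. What we add is the sign term in \eqref{eq:mid}, with its derivation from the midpoint.

We remark that uniqueness and the shape of $C$ were used only in the paragraph on $z$. When $g'$ has no zero, the theorem therefore holds for any convex $C$ and any choice of the minimizers. It also holds for any convex $C$, zero weights included, if uniqueness is assumed at the limit weights, as in \cite{gor07}. Indeed, $u$ minimizes $\las(\cdot,g'(|u|))$ by the last part of the proof, and so does $v$, because $Au=Av$ and $|u|=|v|$.

\section{A variant without uniqueness}\label{sec:variant}
When $D=\R_+$, all the weights are positive, so the subproblems have solutions on any non-empty closed $C$. In this case, no assumption on $X$ and $Y$ is required, even for bounded penalties such as $1-e^{-s}$. We include $C=\{x:Ax=y\}$, on which the quadratic term is zero and Algorithm \ref{alg} is the reweighted BP of \cite{can08}.

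\begin{proposition}\label{prop}
Let $D=\R_+$, and let $C$ be $\R^n$ or $\{x:Ax=y\}\neq\emptyset$. For any choice of the minimizers, $(x(t),w(t))$ is bounded and numerically convergent, and its accumulation points are partial optima of $\fun$ on $C\times H^n$. If, in addition, $g''$ is continuous and negative, as in a) and b), then $\sum_t\|x(t+1)-x(t)\|_2^2<\infty$.
\end{proposition}

\begin{proof}
Since $\Phi(x(t))\leq\Phi(x(0))$ and $g\geq g(0)$, the sequence $Ax(t)$ is bounded. If $x(t)$ were unbounded, we would have $\|x(t)\|_2\to\infty$ and $x(t)/\|x(t)\|_2\to z$ along a subsequence, with $z\neq0$ and $Az=0$. For $z_i\neq0$, the component $x_i(t)$ diverges with the sign of $z_i$, so eventually $|x_i(t)-z_i|<|x_i(t)|$. Then $x(t)-z\in C$ would have a smaller cost $\las(\cdot,w(t-1))$ than the minimizer $x(t)$, which is impossible.

Thus $x(t)\in[-\beta,\beta]^n$ for some $\beta>0$. The proof of Theorem \ref{theo:main} now applies with $X=C$ and $Y=[g'(\beta),g'(0)]^n$, in the case where $g'$ has no zero. Its last step gives optimality of $w^\star$ on all of $H^n$.

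For the final claim, let $\mu=\min_{[0,\beta]}(-g'')>0$ and $|a|,|b|\leq\beta$. Then $M(a,b)\geq\frac{\mu}{2}(|a|-|b|)^2$. Moreover,
\[
(a-b)^2\leq(|a|-|b|)^2+2\beta\,S(a,b),
\]
since equality holds for $ab\geq0$, while $4|ab|\leq4\beta\min\{|a|,|b|\}=2\beta S(a,b)$ for $ab<0$. Hence $d(a,b)\geq\frac12\min\{\mu,g'(\beta)/\beta\}\,(a-b)^2$, and it suffices to sum \eqref{eq:mid} over $t$.
\end{proof}

\subsection{An example}
Avoiding the limit Lasso problem makes a real difference, since uniqueness can hold at every iteration and fail in the limit. Take $C=\R^2$, $A=(1~~2)$, $y=\frac32$, $\lambda=1$, $g(s)=\log(1+s)$, and $x(0)=(2,0)^T$. If $x(t)=(r,0)^T$ with $r>1$, the weights are $w_1=\frac{1}{1+r}<\frac12$ and $w_2=1$. From
\[
w_1|x_1|+|x_2|\geq w_1|Ax|+(1-2w_1)|x_2|,
\]
with equality for $x_2=0$, we see that the only Lasso solution is $(r^+,0)^T$ with $r^+=\frac32-w_1$. As $r^+-1=\frac{r-1}{2(1+r)}>0$, this situation repeats, and $x(t)\to(1,0)^T$. For the limit weights $(\frac12,1)^T$, both $(1,0)^T$ and $(0,\frac12)^T$ are solutions. Here Theorem \ref{theo:main} applies, whereas the uniqueness hypothesis of \cite[Theorem 4.9]{gor07} fails.

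\section{Conclusions}
A single comparison with the midpoint shows that the decrease of the penalized cost in an IRL1 step controls the changes in the fit, in the magnitudes, and in the signs. This gives a short, self-contained proof of Fosson's theorem, in which uniqueness serves only to exclude sign changes at zero weight. For penalties that are strictly concave, increasing, and differentiable on the whole half-line, numerical convergence holds for both Lasso and BP with any sensing matrix.

\begin{thebibliography}{99}
\bibitem{att10} H.~Attouch, J.~Bolte, P.~Redont, and A.~Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka-{\L}ojasiewicz inequality. \emph{Math. Oper. Res.}, 35(2):438--457, 2010.
\bibitem{can08} E.~J. Cand\`es, M.~B. Wakin, and S.~P. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. \emph{J. Fourier Anal. Appl.}, 14:877--905, 2008.
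\bibitem{che14} X.~Chen and W.~Zhou. Convergence of the reweighted $\ell_1$ minimization algorithm for $\ell_2$-$\ell_p$ minimization. \emph{Comput. Optim. Appl.}, 59:47--61, 2014.
\bibitem{fos18} S.~M. Fosson. A biconvex analysis for Lasso $\ell_1$ reweighting. \emph{IEEE Signal Process. Lett.}, 25(12):1795--1799, 2018. arXiv:1812.02990.
\bibitem{gor07} J.~Gorski, F.~Pfeuffer, and K.~Klamroth. Biconvex sets and optimization with biconvex functions: a survey and extensions. \emph{Math. Methods Oper. Res.}, 66(3):373--407, 2007.
\bibitem{mey75} R.~R. Meyer. A comparison of the forcing function and point-to-set mapping approaches to convergence analysis. Technical report, Computer Sciences Department, University of Wisconsin-Madison, 1975.
\bibitem{mey76} R.~R. Meyer. Sufficient conditions for the convergence of monotonic mathematical programming algorithms. \emph{J. Comput. System Sci.}, 12(1):108--121, 1976.
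\bibitem{sch10} E.~D. Schifano, R.~L. Strawderman, and M.~T. Wells. MM algorithms for minimizing nonsmoothly penalized objective functions. arXiv:1001.4776, 2010.
\bibitem{sun22} S.~Sun and T.~K. Pong. Doubly iteratively reweighted algorithm for constrained compressed sensing models. arXiv:2206.08205, 2022.
\bibitem{tib96} R.~Tibshirani. Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. Ser. B}, 58(1):267--288, 1996.
\bibitem{tib13} R.~J. Tibshirani. The lasso problem and uniqueness. \emph{Electron. J. Stat.}, 7:1456--1490, 2013.
\bibitem{zha12} Y.-B. Zhao and D.~Li. Reweighted $\ell_1$-minimization for sparse solutions to underdetermined linear systems. \emph{SIAM J. Optim.}, 22(3):1065--1088, 2012.
\bibitem{zou08} H.~Zou and R.~Li. One-step sparse estimates in nonconcave penalized likelihood models. \emph{Ann. Statist.}, 36(4):1509--1533, 2008.
\end{thebibliography}
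\end{document}
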